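# An Instance-Optimal Joint Penalty for Unbalanced Mediation Pathways

Claude

*Autonomous unpublished manuscript*

## Abstract

A mediation pathway is active when both of its coefficients are nonzero, and it is hard to detect when one of them is weak. Jiang, Sankaran and He proved that a joint adaptive penalty selects the active pathways when the coefficients and the number of mediators are fixed. We ask how much imbalance can be tolerated when both vary with the sample size. To every array of coefficients we attach an explicit margin, measured in standard errors. A single penalty, which regularizes each coefficient according to the rank of its partner, recovers the active set once the margin grows, at a preassigned rate that may be arbitrarily slow. If the margin tends to minus infinity and the errors are Gaussian and isotropic, the minimax error over the rearranged and pruned copies of that array tends to one. The selection boundary is thus located for each array up to a bounded number of standard errors. For correlated mediators it is located up to a constant factor.

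## 1 Introduction

A treatment may act on an outcome through many intermediate variables, and a basic task of mediation analysis is to find those that carry the effect. In a linear structural equation model, the effect through the $j$th mediator is a product $\alpha_j^*\beta_j^*$. The pathway is *unbalanced* when one factor is much smaller than the other.

Several penalties address this structure. Zhao and Luo (2022) penalize a convex relaxation of the product, and Jones et al. (2021) tailor the adaptive LASSO to mediator selection. The closest work is Jiang et al. (2025), whose joint adaptive penalty (JAP) lowers the regularization of a coefficient when the estimated product is large. Their Theorem 1 gives consistent estimation and selection for fixed coefficients and fixed dimension. In that regime every nonzero coefficient lies of order $\sqrt n$ standard errors from zero, and the ordinary adaptive LASSO (Zou, 2006) has the same guarantee. The theorem therefore does not say how much a strong coefficient can help a weak partner.

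A threshold for the smallest signal over a sparsity class would not settle this question either. Different pathways can be unbalanced in different directions and to different degrees, and the difficulty of each depends on all the other coefficients. We therefore treat each coefficient array separately.

1. We define a margin $\mu_n$ for an arbitrary array. We construct a penalty that needs no knowledge of the array and selects exactly when $\mu_n-h_n\to\infty$, where the tuning sequence $h_n$ may diverge arbitrarily slowly (Theorem 1). This uses three moments and allows $p\gg n$. With two moments it holds after an arbitrarily small relative increase in the signals.
2. We prove a converse for the same array (Theorem 2). For isotropic Gaussian errors the two results form a zero–one law with a window of bounded width, although the thresholds themselves can be of order $\sqrt{\log p}$.
3. We show that a new penalty is needed. There are arrays with $\mu_n\to\infty$ on which JAP fails for all values of its regularization parameters (Proposition 2).

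Section 2 states the model, Section 3 the method and Section 4 the theory. Section 5 reviews related methods and Section 6 discusses limitations. The appendix contains the proofs.

Throughout, $\ell=\log(np)$, $t_r=\sqrt{2\log r}$ and $x_+=\max(x,0)$. Positive constants $c,C$ may change between appearances, and $e_j$ is a standard basis vector. We write "whp" for "with probability tending to one". The symbols $\tilde O$ and $\tilde O_p$ hide a fixed power of $\ell$.

## 2 Model and Setup

We observe $n$ independent copies of $(T,X,M,Y)$, where
$$
M=\alpha^*T+\zeta_M^{*\top}X+E,\qquad Y=\eta^*T+\beta^{*\top}M+\zeta_Y^{*\top}X+\epsilon. \tag{1}
$$
Here $M\in\mathbb R^p$, and $X\in\mathbb R^q$ has first entry one. The vector $D=(T,X^\top)^\top$ and the centered errors $E$ and $\epsilon$ are mutually independent. The laws of $D$ and $\epsilon$ are fixed, while $p$, the coefficients and the law of $E$ may depend on $n$. The target is
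$$
\mathcal A^*=\{j:\alpha_j^*\beta_j^*\ne0\};
$$
see Jiang et al. (2025, Section 2) for its causal interpretation. Let $\Sigma=\operatorname{cov}(E)$, $\Omega=\Sigma^{-1}$ and $\sigma^2=\operatorname{var}(\epsilon)$.

**Condition 1 (Moments and dimension).**

(i) $\mathbb E DD^\top$ is finite and positive definite, and $0<\sigma^2<\infty$.

(ii) $\max_j\Sigma_{jj}\le C$, $\lambda_{\min}(\Sigma)\ge c$, and the family $\{(v^\top E)^2:v^\top\Sigma v=1,\ n\ge1\}$ is uniformly integrable.

(iii) $\ell=n^{o(1)}$.

When $p$ and the law of $E$ are fixed, this asks only for finite, nondegenerate second moments, as in Jiang et al. (2025). We say that the model *has three moments* if $\mathbb E\|D\|_2^3<\infty$ and $\mathbb E|v^\top E|^3\le C$ whenever $v^\top\Sigma v=1$.

Let $\sigma_T^2$ be the residual variance in the population linear regression of $T$ on $X$. Define noise scales and standardized signals by
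$$
\sigma_\alpha^2=\frac{\max_j\Sigma_{jj}}{\sigma_T^2},\qquad \sigma_\beta^2=\sigma^2\max_j\Omega_{jj},\qquad a_j=\frac{\sqrt n|\alpha_j^*|}{\sigma_\alpha},\qquad b_j=\frac{\sqrt n|\beta_j^*|}{\sigma_\beta}.
$$

## 3 Cross-Rank Adaptive Penalty

### 3.1 The Margin of an Unbalanced Array

Sort the two lists separately, so that $a_{(1)}\ge\dots\ge a_{(p)}$ and $b_{(1)}\ge\dots\ge b_{(p)}$. For $j\in\mathcal A^*$ put
$$
d_{j\beta}(r)=\sqrt{(a_j-a_{(r)})_+^2+b_j^2},\qquad d_{j\alpha}(r)=\sqrt{a_j^2+(b_j-b_{(r)})_+^2},
$$
$$
m_j=\min_{1\le r\le p}\big[\min\{d_{j\alpha}(r),d_{j\beta}(r)\}-t_r\big].
$$
Let $m_{(1)}\le m_{(2)}\le\cdots$ be these numbers in increasing order. The **margin** is
$$
\mu_n=\min_{1\le k\le|\mathcal A^*|}\{m_{(k)}-t_k\}, \tag{2}
$$
with $\mu_n=\infty$ if $\mathcal A^*$ is empty. We write $\mu_n(c)$ for the margin of $(c\alpha^*,c\beta^*)$.

To interpret (2), note that the estimates from $r$ inactive mediators located at $(x,0)$ fill a disc of radius about $t_r$. The array has $r$ treatment effects of size at least $x$ when $x\le a_{(r)}$. The number $m_j$ measures how far pathway $j$ lies from all such discs on both axes. The term $t_k$ allows for the noise in the $k$ hardest pathways. Three special cases are instructive.

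- If $p$ is fixed, then $\mu_n=\min_{j\in\mathcal A^*}\min(a_j,b_j)+O(1)$.
- If one pathway has signals $(a,b)$ and all other coefficients vanish, then $\mu_n=\min\{a,\ b,\ \sqrt{a^2+b^2}-t_p\}$. A strong coefficient thus removes the cost of dimension from its partner entirely.
- If $k$ pathways have signals $(a,b)$ with $a\ge b+t_p$, another $r-k$ have $(a,0)$, and the rest vanish, then $\mu_n=b-t_r-t_k$.

### 3.2 Procedure

Choose any $h_n\to\infty$ with $0<h_n\le\sqrt{\log n}$.

**Step 1: Initialization.** Compute estimates $\hat\alpha^0,\hat\beta^0$ and scales $\hat\sigma_\alpha,\hat\sigma_\beta$ as in Section 3.3.

**Step 2: Cross-Rank Penalization.** Define ranks with a tolerance of one standard error,
$$
R_{j\alpha}=\#\{k:|\hat\alpha_k^0|\ge|\hat\alpha_j^0|-\hat\sigma_\alpha/\sqrt n\},
$$
and define $R_{j\beta}$ likewise. The level for each coefficient is set by the rank of its partner:
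$$
\lambda_{j\alpha}=\frac{\hat\sigma_\alpha(t_{R_{j\beta}}+h_n)}{\sqrt n},\qquad \lambda_{j\beta}=\frac{\hat\sigma_\beta(t_{R_{j\alpha}}+h_n)}{\sqrt n}.
$$
Let
$$
\hat\alpha=\arg\min_\alpha\ \frac12\|\alpha-\hat\alpha^0\|_2^2+\sum_j\frac{\lambda_{j\alpha}^2}{|\hat\alpha_j^0|}|\alpha_j|, \tag{3}
$$
and define $\hat\beta$ likewise. Explicitly, $\hat\alpha_j=\hat\alpha_j^0\{1-(\lambda_{j\alpha}/\hat\alpha_j^0)^2\}_+$, which is read as zero if $\hat\alpha_j^0=0$.

**Step 3: Selection.** Report $\hat{\mathcal A}_n=\{j:\hat\alpha_j\hat\beta_j\neq0\}$.

### 3.3 Implementation

We carry out Step 1 in two settings. Neither restricts $\alpha^*$ or the size of any coefficient.

**Setting (A): general errors, with $\|\beta^*\|_0\le n^{1/2-\delta}$ for some fixed $\delta\in(0,1/2)$.** Let $\Psi(x)=\ell^2\log\cosh(x/\ell)$ and $\psi=\Psi'$. Discard the observations with $\|D_i\|_2>\ell$. Split the others into sets $I_1,I_2$ of size $\lfloor n/\ell\rfloor$ each and a set $I_3$ of size $N$. Write $\langle\cdot\rangle_I$ for the average over $I$, and $\langle\cdot\rangle$ for the average over $I_3$.

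1. Regress $M$ on $D$ by least squares in each of $\lceil16\ell\rceil$ equal blocks of $I_1$. Let $\tilde\Theta$ be the entrywise median, and let $\tilde\alpha$ collect its coefficients of $T$. Put $W=(M-\tilde\Theta^\top D,\ D)\in\mathbb R^{p+q+1}$.

2. With $\omega_k=1+\langle W_k^2\rangle_{I_2}^{1/2}$ and $\lambda_0=\ell^3/\sqrt n$, let $\tilde\vartheta$ minimize
$$
\langle\Psi(Y-W^\top\vartheta)\rangle_{I_2}+\lambda_0\sum_k\omega_k|\vartheta_k|.
$$
Put $\hat\epsilon=Y-W^\top\tilde\vartheta$.

3. Let $\bar W$ be $W$ with entries clipped to $[-\sqrt n,\sqrt n]$, and let $\kappa=\exp\sqrt{\log n\log\ell}$. For $j\le p$, let $u_j$ minimize
$$
F_j(u)=\langle u^2\rangle+\frac{\sqrt n}{\kappa}\|\langle u\bar W\rangle-e_j\|_\infty
$$
over $\mathcal U=\{u\in\mathbb R^{I_3}:\langle u\rangle=0,\ \|u\|_\infty\le\ell\}$.

4. Let $\hat T$ be the least squares residual of $T$ on $X$ in $I_3$. Set
$$
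\hat\alpha_j^0=\tilde\alpha_j+\frac{\langle\hat T\psi(W_j)\rangle}{\langle\hat T^2\rangle\langle\psi'(W_j)\rangle},\qquad \hat\beta_j^0=\tilde\vartheta_j+\frac{\langle u_j\psi(\hat\epsilon)\rangle}{\langle\psi'(\hat\epsilon)\rangle},
$$
$$
\hat\sigma_\alpha=\max_{j\le p}\Big\{\frac{n\langle\psi(W_j)^2\rangle}{N\langle\hat T^2\rangle}\Big\}^{1/2}+\frac2\ell,\qquad \hat\sigma_\beta=\max_{j\le p}\Big\{\frac nN\langle u_j^2\rangle\langle\psi(\hat\epsilon)^2\rangle\Big\}^{1/2}+\frac2\ell.
$$

All the optimizations are convex.

**Setting (B): Gaussian errors, with $p=O(n/\sqrt{\log n})$ and no sparsity.** Use ordinary least squares (OLS). Let $\hat\sigma_\alpha=\sqrt n\max_j\widehat{\rm se}(\hat\alpha_j^0)+1/\ell$, and define $\hat\sigma_\beta$ likewise.

## 4 Asymptotic Theory

### 4.1 Initialization

Since each initial vector sets the penalty for the other, the two vectors must be nearly independent. We formalize this with a deterministic sequence $c_n\in(0,1]$.

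**Condition 2 (Initialization).** There are a $\sigma$-field $\mathcal G$, positive $\mathcal G$-measurable variables $v_\alpha,v_\beta$, and random vectors $\xi_\alpha,\xi_\beta$ that are independent given $\mathcal G$, such that the following hold, together with their analogues for $\beta$:

(i) $\max_j|\sqrt n(\hat\alpha_j^0-\alpha_j^*)/v_\alpha-\xi_{j\alpha}|\to_p0$;

(ii) $\mathbb E(e^{x\xi_{j\alpha}}\mid\mathcal G)\le e^{x^2/2}$ for all $j$ and all $|x|\le\ell$;

(iii) $v_\alpha\le\hat\sigma_\alpha\le\sigma_\alpha/c_n$ whp.

**Proposition 1.** *Assume Condition 1 and Setting (A) or (B). Then Condition 2 holds with $c_n=c$ for every constant $c\in(0,1)$. If the model has three moments, it holds with $c_n=1-C\ell^{-1/2}$ for some $C$.*

### 4.2 Estimation and Selection Consistency

**Theorem 1.** *Assume Condition 1 and Setting (A) or (B).*

*(i) Without any condition on signal strength, whp $\hat{\mathcal A}_n\subseteq\mathcal A^*$ and*
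$$
\|\hat\alpha-\alpha^*\|_2^2+\|\hat\beta-\beta^*\|_2^2\le\sum_{j=1}^p\Big\{\min\Big(\alpha_j^{*2},\frac{C\ell}n\Big)+\min\Big(\beta_j^{*2},\frac{C\ell}n\Big)\Big\}.
$$

*(ii) If $\mu_n(c)-h_n\to\infty$ for some constant $c\in(0,1)$, then $\Pr(\hat{\mathcal A}_n=\mathcal A^*)\to1$.*

*(iii) If the model has three moments, the same conclusion holds whenever $\mu_n-h_n\to\infty$.*

In the fixed model of Jiang et al. (2025), Setting (A) applies and $\mu_n(c)\gtrsim\sqrt n$. Both conclusions of their theorem therefore hold for the new estimator. Moreover, for fixed $p$ the active coefficients may shrink at any rate slower than $h_n/\sqrt n$.

### 4.3 Instance Optimality

A lower bound needs more than one parameter value, because a constant selector can be correct at a single point. We use a class generated by the array itself.

Let $\mathcal N_n$ consist of the parameter values, with arbitrary $\eta,\zeta_M,\zeta_Y$, for which the mediators can be relabeled so that every $j$ satisfies either
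$$
(\alpha_j,\beta_j)=(\alpha_j^*,\beta_j^*)\qquad\text{or}\qquad \alpha_j\beta_j=0,\quad|\alpha_j|\le|\alpha_j^*|,\quad|\beta_j|\le|\beta_j^*|.
$$
No pathwise coefficient is enlarged, and every active pathway in the class is an exact copy of one in the given array. Define
$$
\mathcal R_n=\inf_{\tilde{\mathcal A}}\sup_{\theta\in\mathcal N_n}\Pr{}_\theta\{\tilde{\mathcal A}\ne\mathcal A(\theta)\},
$$
where $\mathcal A(\theta)$ is the active set under $\theta$. The selector may know the generating array and the laws of $D$, $E$ and $\epsilon$. Let $\nu=\max_j\Sigma_{jj}\cdot\max_j\Omega_{jj}$, which is bounded under Condition 1.

**Theorem 2.** *Assume Condition 1, Gaussian errors and $\mathbb E\|D\|_2^3<\infty$.*

*(i) If $\Sigma$ is a multiple of the identity and $\mu_n\to-\infty$, then $\mathcal R_n\to1$.*

*(ii) For general $\Sigma$, if $\mu_n(2\sqrt\nu)\to-\infty$, then $\mathcal R_n\to1$.*

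*(iii) If $\mathcal R_n\to0$, then $\min_{j\in\mathcal A^*}\min(a_j,b_j)\to\infty$.*

Passing to a member of $\mathcal N_n$ can only lower the order statistics $a_{(r)},b_{(r)}$ and remove active pathways. Every member therefore has margin at least $\mu_n$, and its $\beta$ is at least as sparse as $\beta^*$. Theorem 1 holds along every parameter sequence, so it holds uniformly over $\mathcal N_n$. For isotropic Gaussian errors, under the assumptions of both theorems, we obtain
$$
\mathcal R_n\to\begin{cases}0&\text{if }\mu_n\to+\infty,\\ 1&\text{if }\mu_n\to-\infty.\end{cases}
$$
One procedure attains this boundary for all arrays, at the additive cost $h_n$. For fixed $p$ and any $\Sigma$, part (iii) shows that $\mu_n\to\infty$ is also necessary.

We next compare with JAP. It adds the penalties $\lambda_\alpha\sum_j|\alpha_j|/w_{j\alpha}$ and $\lambda_\beta\sum_j|\beta_j|/w_{j\beta}$ to the two residual sums of squares, where
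$$
w_{j\alpha}=|\check\alpha_j\check\beta_j|^{\gamma_\alpha}+|\check\alpha_j|^{2\eta_\alpha},\qquad w_{j\beta}=|\check\alpha_j\check\beta_j|^{\gamma_\beta}+|\check\beta_j|^{2\eta_\beta}.
$$
The exponents are constants with $\gamma_\alpha>2\eta_\alpha>0$ and $\gamma_\beta>2\eta_\beta>0$. The values $\check\alpha_j,\check\beta_j$ are OLS estimates whose magnitudes are raised, if necessary, to a fixed multiple of their standard errors.

**Proposition 2.** *Assume Condition 1 with Gaussian errors, $\Sigma=I$, $\sigma=\sigma_T=1$ and $p=\lfloor n^{1/3}\rfloor$. Let $g_n\to\infty$ with $g_n=o(\sqrt{\log p})$. Set*
$$
(\alpha_1^*,\beta_1^*)=(1,g_n/\sqrt n),\qquad(\alpha_2^*,\beta_2^*)=(g_n/\sqrt n,1),
$$
*and set all other pairs to zero. Then $\mu_n=g_n-t_2$ for large $n$. However, whp there is no pair $\lambda_\alpha,\lambda_\beta\ge0$ for which JAP selects $\mathcal A^*$.*

On these two pathways JAP needs weak coefficients of order at least $\sqrt{\log p/n}$, even with oracle regularization. The cross-rank penalty needs only $2h_n/\sqrt n$.

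## 5 Related Methods

Among regularized methods, Jones et al. (2021) establish an oracle property and local asymptotics, and Nguyen et al. (2026) give sufficient conditions for sign consistency in a high-dimensional mediation model. The quadratic surrogate in (3) follows Wang and Leng (2007). Rank-dependent penalty levels appear in SLOPE (Bogdan et al., 2015), where a coefficient is penalized according to its own rank.

In multiple testing, Bogomolov and Heller (2018) use each of two studies to reduce the multiplicity in the other. Djordjilović et al. (2020) and Xu and Chan (2026) study two-stage screening of mediators, and Liu and Lin (2026) prove minimax properties for an estimator of the composite null error. Relaxing a Bonferroni correction according to an auxiliary ranking is also an established idea (Ionita-Laza et al., 2007; Chan, 2023). Our levels apply this idea in both directions. What we add is the margin (2) and the proof that crossed ranks attain the exact recovery boundary of every array.

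For a single Gaussian mean vector, thresholds of the form $t_p+t_k$ are known (Butucea et al., 2018; Gao and Stoev, 2020). Abraham et al. (2024) obtain sharp multiple testing risks with heterogeneous signals. There the null is one point. Here it is a union of two axes, along which the inactive mediators may be spread at many scales.

The initialization in Setting (A) combines known devices. These are medians of block estimates (Nemirovsky and Yudin, 1983), damped scores (Catoni, 2012), column normalization (Oliveira, 2016), and debiasing by optimized weights (Javanmard and Montanari, 2014; Athey et al., 2018). Its analysis uses the truncation iteration of Lyubarskii and Vershynin (2010). See Voltarelli and Oliveira (2026) for recent work on debiasing under weak tail assumptions.

## 6 Discussion

A strong coefficient helps its weak partner by reducing the number of inactive mediators with which the pathway can be confused. The margin quantifies this effect, and crossed ranks exploit it without knowledge of the coefficients.

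Several questions remain. First, for growing $p$ we do not determine the risk when $\mu_n$ stays bounded. Second, for general $\Sigma$ the bounds differ by the factor $2\sqrt\nu$. Third, when $p>n$ we require $\beta^*$ to have fewer than $\sqrt n$ nonzero entries. Finally, the tuning in Setting (A) was chosen for the proofs, and we have not studied its finite-sample performance.

## References

Abraham, K., Castillo, I., and Roquain, E. (2024). Sharp multiple testing boundary for sparse sequences. *Ann. Statist.* 52.

Athey, S., Imbens, G., and Wager, S. (2018). Approximate residual balancing. *J. R. Stat. Soc. B* 80.

Bogdan, M., van den Berg, E., Sabatti, C., Su, W., and Candès, E. (2015). SLOPE: adaptive variable selection via convex optimization. *Ann. Appl. Stat.* 9.

Bogomolov, M. and Heller, R. (2018). Assessing replicability of findings across two studies of multiple features. *Biometrika* 105.

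Butucea, C., Ndaoud, M., Stepanova, N., and Tsybakov, A. (2018). Variable selection with Hamming loss. *Ann. Statist.* 46.

Catoni, O. (2012). Challenging the empirical mean and empirical variance. *Ann. Inst. H. Poincaré Probab. Statist.* 48.

Chan, H. P. (2023). Thresholding the higher criticism test statistics for optimality in a heterogeneous setting. arXiv:2311.03763.

Djordjilović, V., Hemerik, J., and Thoresen, M. (2020). On optimal two-stage testing of multiple mediators. arXiv:2007.02844.

Gao, Z. and Stoev, S. (2020). Fundamental limits of exact support recovery in high dimensions. *Bernoulli* 26.

Ionita-Laza, I., McQueen, M., Laird, N., and Lange, C. (2007). Genomewide weighted hypothesis testing in family-based association studies. *Am. J. Hum. Genet.* 81.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* 15.

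Jiang, H., Sankaran, K., and He, Y. (2025). Joint adaptive penalty for unbalanced mediation pathways. arXiv:2509.25527.

Jones, J., Ertefaie, A., and Strawderman, R. (2021). Causal mediation analysis: selection with asymptotically valid inference. arXiv:2110.06127.

Liu, Y. and Lin, X. (2026). A nearly minimax optimal method for testing a large number of composite null hypotheses. arXiv:2612.05211.

Lyubarskii, Y. and Vershynin, R. (2010). Uncertainty principles and vector quantization. *IEEE Trans. Inf. Theory* 56.

Nemirovsky, A. and Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Nguyen, T. D., et al. (2026). High-dimensional many-to-many-to-many mediation analysis. arXiv:2604.02886.

Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields* 166.

Voltarelli, L. and Oliveira, R. I. (2026). Debiasing the Lasso under weaker tail assumptions. arXiv:2608.04800.

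Wang, H. and Leng, C. (2007). Unified LASSO estimation by least squares approximation. *J. Amer. Statist. Assoc.* 102.

Xu, Y. and Chan, K. C. G. (2026). Two-stage adaptive testing of large-scale mediation hypotheses. arXiv:2607.17579.

Zhao, Y. and Luo, X. (2022). Pathway Lasso. *Stat. Interface* 15.

Zou, H. (2006). The adaptive lasso and its oracle properties. *J. Amer. Statist. Assoc.* 101.

# Appendix

Throughout, $n$ is large and stochastic bounds are uniform over coordinates. Hoeffding's and Bernstein's inequalities are always combined with a union bound, which costs only powers of $\ell$. Bold letters denote data vectors and matrices.

## A Proof of Proposition 1

On $\mathcal G$-measurable exceptional events of vanishing probability, we set $\xi_\alpha=\xi_\beta=0$ and $v_\alpha=v_\beta=1$.

### A.1 Setting (B)

Let $P^\perp$ project onto the orthogonal complement of the columns of $\mathbf D$, and let $\hat{\mathbf T}$ be the residual of $\mathbf T$ on $\mathbf X$. Then
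$$
\hat\alpha^0-\alpha^*=\mathbf E^\top\hat{\mathbf T}/\|\hat{\mathbf T}\|_2^2,\qquad\hat\beta^0-\beta^*=(\mathbf E^\top P^\perp\mathbf E)^{-1}\mathbf E^\top P^\perp\boldsymbol\epsilon. \tag{4}
$$
Given $\mathcal G=\sigma(\mathbf D,P^\perp\mathbf E)$, these are independent centered Gaussian vectors. Multiply them by $\sqrt n$, let $v_\alpha,v_\beta$ be their largest conditional standard deviations, and divide by these to define $\xi_\alpha,\xi_\beta$. Parts (i) and (ii) of Condition 2 follow.

For part (iii), the residual variance estimates have relative error $\tilde O_p(n^{-1/2})$. Also $\Omega_{jj}/[(\mathbf E^\top P^\perp\mathbf E)^{-1}]_{jj}\sim\chi^2_{n-q-p}$, so
$$
v_\beta/\sigma_\beta=1+O(p/n)+\tilde O_p(n^{-1/2}).
$$
Finally, $\|\hat{\mathbf T}\|_2^2/n-\sigma_T^2$ is $o_p(1)$. With three moments it is $O_p(n^{-1/3})$, by the Marcinkiewicz–Zygmund law. Since $p/n=O(\ell^{-1/2})$, part (iii) follows.

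### A.2 Setting (A): the pilot estimates

We use the bounds $|\psi(x)|\le\min(|x|,\ell)$, $1-x^2/\ell^2\le\psi'(x)\le1$ and $|\psi''|\le1/\ell$. By Condition 1(iii), $\kappa=n^{o(1)}$ and $\kappa$ exceeds every fixed power of $\ell$.

Condition on the set of retained observations. The expected fraction discarded is $O(\ell^{-2})$, so $N/n\ge1-3/\ell$ whp. The retained data are independent and follow (1), with $D$ conditioned on $\|D\|_2\le\ell$. Expectations below refer to this law. Let $\tilde T$ be the population residual of $T$ on $X$ under it, and let $\tau^2=\mathbb E\tilde T^2$. Then $\tau-\sigma_T=o(1)$, and this difference is $O(1/\ell)$ with three moments.

**The mediator pilot.** Each block of $I_1$ has size of order $n/\ell^2$. Its averaged Gram matrix has smallest eigenvalue at least $c$ with probability tending to one. By Chebyshev's inequality, a given block estimate is within $C\ell/\sqrt n$ of its target with probability at least $3/4$. By Hoeffding's inequality, the median violates this bound with probability at most $e^{-2\ell}$.

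We may thus condition on the data in $I_1$ and assume that all entries of $\tilde\Theta$ satisfy the bound. With $V=(E,D)$, this gives
$$
\|W-V\|_\infty\le C\ell^2/\sqrt n. \tag{5}
$$

**The outcome pilot.** The continuous function $x\mapsto\mathbb E\psi(\epsilon-x)$ differs from $-x$ by at most $(\sigma^2+x^2)/\ell$. It therefore has a zero $x_0=O(1/\ell)$. Put $\epsilon'=\epsilon-x_0$.

Since $D$ contains an intercept, $Y=W^\top\vartheta^*+\epsilon'$, where the first $p$ entries of $\vartheta^*$ are $\beta^*$. Let $S$ consist of the support of $\beta^*$ and the last $q+1$ coordinates, and let $s=|S|$. Define $\|z\|_\omega=\sum_k\omega_k|z_k|$ and $\|z\|_V^2=\mathbb E(V^\top z)^2\ge c\|z\|_2^2$.

**Lemma 1.** *The error $\Delta=\tilde\vartheta-\vartheta^*$ satisfies $\|\Delta\|_V=\tilde O_p(\sqrt{s/n})$ and $\|\Delta\|_1=\tilde O_p(s/\sqrt n)$.*

*Proof.* Let $J=\{i\in I_2:|\epsilon_i'|\le\ell\}$. This set is independent of the design, and $|J|\ge|I_2|/2$ whp. We first show that
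$$
\langle|W^\top z|\rangle_J\ge c\|z\|_V-\tilde O_p(n^{-1/2})\|z\|_\omega\quad\text{simultaneously for all }z. \tag{6}
$$

Uniform integrability gives $\mathbb E|V^\top z|\ge c\|z\|_V$. Let $\bar V$ be $V$ clipped at $\pm\sqrt n$, so that $\mathbb E|V_k-\bar V_k|\le C/\sqrt n$. With independent random signs $\varsigma_i$, the symmetrization, contraction and Bernstein inequalities give
$$
\mathbb E\sup_{\|z\|_1\le1}\Big|\langle|\bar V^\top z|\rangle_J-\mathbb E|\bar V^\top z|\Big|\le4\,\mathbb E\max_k|\langle\varsigma\bar V_k\rangle_J|=\tilde O(n^{-1/2}).
$$
The number of clipped entries in a column is binomial with bounded mean, so whp it is at most $C\ell$ in every column. By (5), $\langle V_k^2\rangle_{I_2}^{1/2}\le\omega_k$. The Cauchy–Schwarz inequality then gives $\langle|V_k-\bar V_k|\rangle_J\le\tilde O_p(n^{-1/2})\omega_k$. These bounds and (5) prove (6).

Given the design, Hoeffding's inequality shows that whp
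$$
|\langle\psi(\epsilon')W_k\rangle_{I_2}|\le C\ell^2\omega_k/\sqrt n\le\lambda_0\omega_k/2\quad\text{for all }k.
$$
Let $B=\langle\Psi(\epsilon'-W^\top\Delta)-\Psi(\epsilon')+\psi(\epsilon')W^\top\Delta\rangle_{I_2}$. Its summands are nonnegative by convexity. Comparing the objective at $\tilde\vartheta$ and $\vartheta^*$ yields
$$
B+\tfrac12\lambda_0\|\Delta\|_\omega\le2\lambda_0\|\Delta_S\|_\omega\le O_p(\lambda_0\sqrt s)\|\Delta\|_V, \tag{7}
$$
where we used $\mathbb E\sum_{k\in S}\omega_k^2\le Cs$. Hence $\|\Delta\|_\omega\le O_p(\sqrt s)\|\Delta\|_V$. By (6), $\langle|W^\top\Delta|\rangle_J\ge c\|\Delta\|_V$ whp.

The function $\phi(x)=x^2/(1+x)$ is convex and increasing on $[0,\infty)$. Since $\psi'\ge c$ on $[-\ell-1,\ell+1]$, the summand of $B$ indexed by $i\in J$ is at least $c\phi(|W_i^\top\Delta|)$. Jensen's inequality gives $B\ge c\phi(c\|\Delta\|_V)$. Together with (7),
$$
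\frac{\|\Delta\|_V}{1+\|\Delta\|_V}=O_p(\lambda_0\sqrt s)=o_p(1).
$$
Both claims follow. ∎

### A.3 Setting (A): the weights

The weights $u_j$ depend on $D$. To obtain conditional independence, we compare them with weights that do not. Define $F_j^\circ$ like $F_j$, with $\bar W$ replaced by the clipped error $\bar E\in\mathbb R^p$. Its minimizer $u_j^\circ$ over $\mathcal U$ depends only on $(E_i)_{i\in I_3}$.

**Lemma 2.** *There is a sequence $\iota_n\to0$, which is $O(\ell^{-1/2})$ with three moments, such that*
$$
F_j(u_j)\le\Omega_{jj}(1-\iota_n)^{-2}+\tilde O_p(1/\kappa),\qquad\langle(u_j-u_j^\circ)^2\rangle=\tilde O_p(1/\kappa).
$$

*Proof.* Let $\Pi$ be the $L^2$ projection onto $\mathcal H=\operatorname{span}(1,E_1,\dots,E_p)$, and let $\|\cdot\|$ be the $L^2$ norm. For a small constant $c_1$, put
$$
\iota_n=\sup\{\|f\,1\{|f|>c_1\ell\}\|:f\in\mathcal H,\ \|f\|=1\}.
$$
This sequence has the stated properties by the moment assumptions. Starting from $f_0=(\Omega E)_j$, define
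$$
g_m=f_m1\{|f_m|\le c_1\ell\|f_m\|\},\qquad f_{m+1}=\Pi(f_m-g_m).
$$
Then $\|f_m\|\le\iota_n^m\Omega_{jj}^{1/2}$. By telescoping, $g=\sum_{m\ge0}g_m$ satisfies $\Pi g=f_0$. Thus, for $c_1$ small enough,
$$
\mathbb Eg=0,\qquad\mathbb E(gE)=e_j,\qquad\mathbb Eg^2\le\Omega_{jj}(1-\iota_n)^{-2},\qquad|g|\le\ell/2.
$$
Evaluated on $I_3$, the vector $g-\langle g\rangle$ lies in $\mathcal U$. Bernstein's inequality and the bound $\mathbb E|E_k-\bar E_k|\le C/\sqrt n$ show that
$$
\langle g\bar E\rangle-e_j,\qquad\langle g\rangle,\qquad\langle\bar E\rangle,\qquad\langle g^2\rangle-\mathbb Eg^2
$$
are all $\tilde O_p(n^{-1/2})$ entrywise. Therefore $F_j^\circ(u_j^\circ)\le\Omega_{jj}(1-\iota_n)^{-2}+\tilde O_p(1/\kappa)$.

By (5), $F_j^\circ\le F_j+\tilde O(1/\kappa)$ on $\mathcal U$. The vector $u_j^\circ$ is centered and independent of $(D_i)_{i\in I_3}$, so $\langle u_j^\circ D\rangle=\tilde O_p(n^{-1/2})$ by Hoeffding's inequality. Using (5) again,
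$$
F_j(u_j)\le F_j(u_j^\circ)\le F_j^\circ(u_j^\circ)+\tilde O_p(1/\kappa).
$$
This proves the first claim and shows that $F_j^\circ(u_j)-F_j^\circ(u_j^\circ)=\tilde O_p(1/\kappa)$. By strong convexity, this difference is at least $\langle(u_j-u_j^\circ)^2\rangle$. ∎

### A.4 Setting (A): verification of Condition 2

Let $\rho_j=\mathbb E\psi'(E_j)$ and $\rho_0=\mathbb E\psi'(\epsilon')$. Each is $1-O(\ell^{-2})$. Put $\varphi_j=\psi(E_j)-\mathbb E\psi(E_j)$ and
$$
U_{j\alpha}=\frac{\sqrt n\langle\tilde T\varphi_j\rangle}{\tau^2\rho_j},\qquad U_{j\beta}=\frac{\sqrt n\langle u_j^\circ\psi(\epsilon')\rangle}{\rho_0}.
$$
Let $\mathcal G$ be generated by the retained set, the data in $I_1\cup I_2$, and $(E_i)_{i\in I_3}$. Given $\mathcal G$, the vector $U_\alpha$ depends only on the $D_i$, and $U_\beta$ only on the $\epsilon_i$. They are therefore conditionally independent, and both are centered. Set
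$$
v_\alpha=\max_j\operatorname{sd}(U_{j\alpha}\mid\mathcal G)+1/\ell,\qquad\xi_\alpha=U_\alpha/v_\alpha,
$$
and likewise for $\beta$.

**Part (i) for $\alpha$.** Write $W_j=E_j-D^\top\Gamma_j$, where $\|\Gamma_j\|_2=\tilde O(n^{-1/2})$ and the first entry of $\Gamma_j$ is $\tilde\alpha_j-\alpha_j^*$. Hoeffding's inequality gives
$$
\langle\hat T\psi'(E_j)D\rangle=\rho_j\langle\hat TD\rangle+\tilde O_p(n^{-1/2}),\qquad\langle X\varphi_j\rangle=\tilde O_p(n^{-1/2}).
$$
Also $\langle\hat TX\rangle=0$, and $\hat T-\tilde T$ is linear in $X$ with coefficients $\tilde O_p(n^{-1/2})$. A Taylor expansion yields
$$
\langle\hat T\psi(W_j)\rangle=\langle\tilde T\varphi_j\rangle-\rho_j\langle\hat T^2\rangle(\tilde\alpha_j-\alpha_j^*)+\tilde O_p(1/n).
$$
The right side is $\tilde O_p(n^{-1/2})$, as are $\langle\hat T^2\rangle-\tau^2$ and $\langle\psi'(W_j)\rangle-\rho_j$. Hence
$$
\sqrt n(\hat\alpha_j^0-\alpha_j^*)=U_{j\alpha}+\tilde O_p(n^{-1/2}).
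$$
Since $v_\alpha\ge1/\ell$, the claim follows.

**Part (i) for $\beta$.** We have $\hat\epsilon=\epsilon'-W^\top\Delta$, and $\Delta$ is independent of the data in $I_3$. Lemma 1, (5) and Markov's inequality give
$$
\langle(W^\top\Delta)^2\rangle=\tilde O_p(s/n),\qquad\langle|(W-\bar W)^\top\Delta|\rangle=\tilde O_p(s/n).
$$
By Lemma 2, $\|\langle u_j\bar W\rangle-e_j\|_\infty=O_p(\kappa/\sqrt n)$. It follows that $\langle u_jW^\top\Delta\rangle=\Delta_j+\tilde O_p(\kappa s/n)$.

Now condition on everything except $(\epsilon_i)_{i\in I_3}$. Hoeffding's inequality and Lemma 2 give
$$
\langle u_j\{\psi'(\epsilon')-\rho_0\}W^\top\Delta\rangle=\tilde O_p(\sqrt s/n),\qquad\langle(u_j-u_j^\circ)\psi(\epsilon')\rangle=\tilde O_p\{(n\kappa)^{-1/2}\}.
$$
A Taylor expansion therefore yields
$$
\langle u_j\psi(\hat\epsilon)\rangle=\langle u_j^\circ\psi(\epsilon')\rangle-\rho_0\Delta_j+\tilde O_p\{\kappa s/n+(n\kappa)^{-1/2}\}.
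$$
The right side is $\tilde O_p(\sqrt{s/n})$, as is $\langle\psi'(\hat\epsilon)\rangle-\rho_0$. Hence
$$
\sqrt n(\hat\beta_j^0-\beta_j^*)=U_{j\beta}+\tilde O_p(\kappa s/\sqrt n+\kappa^{-1/2}).
$$
The remainder is $o_p(1/\ell)$ and $v_\beta\ge1/\ell$, so the claim follows.

**Part (ii).** Let $U$ be a coordinate of $U_\alpha$ or $U_\beta$, with scale $v$. Given $\mathcal G$, it is a sum of independent centered terms bounded by some $B_n=\tilde O(n^{-1/2})$. Since $1/\ell\le v\le C\ell$, we have $\operatorname{var}(U\mid\mathcal G)/v^2\le1-c\ell^{-2}$. For $|x|\le\ell$, Bernstein's bound gives
$$
\log\mathbb E(e^{xU/v}\mid\mathcal G)\le\frac{x^2}2\cdot\frac{1-c\ell^{-2}}{1-\ell^2B_n/3}\le\frac{x^2}2.
$$

**Part (iii).** Up to errors $\tilde O_p(\sqrt{s/n})$, we have
$$
\langle\psi(W_j)^2\rangle=\mathbb E\psi(E_j)^2,\qquad\langle\varphi_j^2\rangle\le\mathbb E\psi(E_j)^2,\qquad\langle\psi(\hat\epsilon)^2\rangle=\mathbb E\psi(\epsilon')^2.
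$$
Also $\langle u_j^2\rangle^{1/2}-\langle(u_j^\circ)^2\rangle^{1/2}=\tilde O_p(\kappa^{-1/2})$. Thus each conditional standard deviation exceeds its estimate by at most $o_p(1/\ell)$, and $v\le\hat\sigma$ whp for both scales.

Finally, $\mathbb E\psi(E_j)^2\le\Sigma_{jj}$ and $\mathbb E\psi(\epsilon')^2\le\sigma^2+x_0^2$. With Lemma 2, both $\hat\sigma_\alpha-\sigma_\alpha$ and $\hat\sigma_\beta-\sigma_\beta$ are whp at most $C(\ell^{-1}+|\tau-\sigma_T|+\iota_n)$. This is $o(1)$, and it is $O(\ell^{-1/2})$ with three moments. ∎

## B Proof of Theorem 1

### B.1 A preliminary lemma

Write $\xi_j=(\xi_{j\alpha},\xi_{j\beta})$.

**Lemma 3.** *Assume Condition 2, and let $\pi$ be a permutation of $\{1,\dots,p\}$.*

*(a) If $\pi$ is measurable with respect to $(\mathcal G,\xi_\alpha)$, then $\max_j(|\xi_{j\beta}|-t_{\pi(j)})_+=O_p(1)$. The same holds with $\alpha$ and $\beta$ exchanged.*

*(b) If $\pi$ is deterministic, then $\max_j(\|\xi_j\|_2-t_{\pi(j)})_+=O_p(1)$.*

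*Proof.* Suppose $\mathbb Ee^{xZ}\le e^{x^2/2}$ for $|x|\le\ell$. For $r\le p$ and $H\ge1$, the Chernoff bound at $x=t_r+1$ gives
$$
\Pr(Z>t_r+H)\le2r^{-1}e^{-t_r-H}. \tag{8}
$$
The series $\sum_r r^{-1}(1+t_r)e^{-t_r}$ converges, by the substitution $r=e^{t^2/2}$. Part (a) follows by applying (8) to $\pm\xi_{j\beta}$ given $(\mathcal G,\xi_\alpha)$ and summing over $j$.

For part (b), conditional independence shows that (8) applies to $z^\top\xi_j$ for every unit vector $z\in\mathbb R^2$. Put $y=t_{\pi(j)}+H+1$ and take $\lceil4y\rceil$ equally spaced unit vectors. If $\|\xi_j\|_2>y$, one of them satisfies $z^\top\xi_j>y-1$. Summing over directions and over $j$ bounds the probability by $CHe^{-H}$. ∎

By Proposition 1, we may work on the event where Condition 2(iii) holds and the remainders in Condition 2(i) are at most $1/2$. By Lemma 3, we may also assume that $\max_j\|\xi_j\|_2\le\ell$.

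### B.2 Proof of part (i)

Let $\pi(j)$ be the decreasing rank of $|\sqrt n\alpha_j^*/v_\alpha+\xi_{j\alpha}|$, with ties broken by index. If $\pi(k)\le\pi(j)$, then $|\hat\alpha_k^0|\ge|\hat\alpha_j^0|-v_\alpha/\sqrt n$. Hence $R_{j\alpha}\ge\pi(j)$. By Lemma 3(a) and $h_n\to\infty$, whp
$$
|\hat\beta_j^0-\beta_j^*|\le\lambda_{j\beta}\quad\text{for all }j.
$$
On this event, $\hat\beta_j\ne0$ implies that $\beta_j^*$ has the sign of $\hat\beta_j$ and that
$$
|\hat\beta_j|\le2(|\hat\beta_j^0|-\lambda_{j\beta})\le2|\beta_j^*|.
$$
Also $|\hat\beta_j-\hat\beta_j^0|\le\lambda_{j\beta}$ always. Thus $|\hat\beta_j-\beta_j^*|\le\min(|\beta_j^*|,2\lambda_{j\beta})$, and $\lambda_{j\beta}^2\le C\ell/n$. The same argument applies to $\alpha$. In particular, every zero coefficient is estimated as zero, which proves part (i).

### B.3 Proof of parts (ii) and (iii)

We show that no active pathway is missed whp if $\mu_n(c_n)-h_n\to\infty$. In the definitions of $a_j,b_j,m_j$, replace $\sigma_\alpha,\sigma_\beta$ by $\sigma_\alpha/c_n,\sigma_\beta/c_n$. The margin then becomes $\mu_n(c_n)$. Let $A_j=c_n\sqrt n|\hat\alpha_j^0|/\sigma_\alpha$ and $B_j=c_n\sqrt n|\hat\beta_j^0|/\sigma_\beta$. Then
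$$
|A_j-a_j|\le|\xi_{j\alpha}|+1,\qquad|B_j-b_j|\le|\xi_{j\beta}|+1. \tag{9}
$$

**Bounding the ranks.** Label the mediators so that $a_1\ge\dots\ge a_p$. For integers $l\ge1$, let $G_l=\{k\le p:l-1\le t_k<l\}$. Then $|G_l|\le e^{l^2/2}$. For integers $0\le i\le\ell$, let
$$
N_{l,i}=\#\{k\in G_l:|\xi_{k\alpha}|\ge i\}.
$$
The Chernoff bound gives $\mathbb EN_{l,i}\le2e^{(l^2-i^2)/2}$. Consequently,
$$
K=1+\sum_{l,i}2^{-l-i}e^{(i^2-l^2)/2}N_{l,i}
$$
satisfies $\mathbb EK\le5$.

Fix $j$ and write $R=R_{j\alpha}$. Each of the $R$ indices $k$ counted by this rank has $A_k\ge A_j-1$. Some $G_l$ contains at least $2^{-l}R$ of them. Put $r=\min G_l$ and $i=\lfloor(A_j-a_r-2)_+\rfloor$. By (9), each of these indices in $G_l$ has $|\xi_{k\alpha}|\ge i$. Thus $i\le\ell$ and
$$
2^{-l}R\le N_{l,i}\le K2^{l+i}e^{(l^2-i^2)/2}.
$$
Taking logarithms gives $t_R^2+(i-1)^2\le(l+2)^2+2\log K$. Now $l\le t_r+1$, and $(A_j-a_r)_+$ is within $4$ of $i-1$. So for every $j$ there is an $r$ with
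$$
\sqrt{(A_j-a_{(r)})_+^2+t_{R_{j\alpha}}^2}\le t_r+7+\sqrt{2\log K}. \tag{10}
$$

**Excluding a missed pathway.** Suppose $j\in\mathcal A^*$ and $\hat\beta_j=0$. Then $B_j\le t_{R_{j\alpha}}+h_n$. By (9), (10) and the triangle inequality,
$$
m_j\le d_{j\beta}(r)-t_r\le h_n+\|\xi_j\|_2+9+\sqrt{2\log K}.
$$
The case $\hat\alpha_j=0$ is symmetric. Apply Lemma 3(b) with an ordering that lists the active pathways first, by increasing $m_j$. If any of them is missed, then
$$
\mu_n(c_n)\le h_n+O_p(1),
$$
where the $O_p(1)$ term does not depend on the pathway. This event has vanishing probability.

Taking $c_n=c$ proves part (ii). For part (iii), take $c_n=1-C\ell^{-1/2}$. Definition (2) gives
$$
\mu_n(c_n)-h_n\ge c_n(\mu_n-h_n)-(1-c_n)(2t_p+h_n),
$$
and the last term is bounded. ∎

## C Proof of Theorem 2

We place a prior on $\mathcal N_n$ under which deleting some true pathway increases the posterior probability whp.

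### C.1 Proof of part (i)

**Groups of competitors.** Let $k_0$ attain the minimum in (2). Then $k_0$ active pathways have $m_j\le t_{k_0}+\mu_n$. At least half of them attain $m_j$ through the same one of the two distances. We take this to be $d_{j\beta}$. In the other case, exchange the roles of the two coordinates in constructing the groups and the prior; the likelihood calculation below covers both cases.

Label the mediators so that $a_1\ge\dots\ge a_p$. Among the pathways just chosen, keep those whose labels have the more frequent parity. We obtain a set $J$ of size $k\ge k_0/4$ and integers $r_j$ with
$$
d_j:=d_{j\beta}(r_j)\le t_{r_j}+t_k+\mu_n+t_4\qquad(j\in J),
$$
where we used $t_{xy}\le t_x+t_y$.

Put $n_j=1+\lfloor\lfloor r_j/2\rfloor/k\rfloor$. Go through $J$ in increasing order of $r_j$, and assign to each $j$ a set of $n_j-1$ unused labels that are at most $r_j$ and have the other parity. This is possible because the total demand up to and including $j$ is at most $k(n_j-1)\le\lfloor r_j/2\rfloor$. These labels and $j$ itself form group $j$, and the groups are disjoint.

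Let $y_j=t_{n_jk}-t_k\ge0$. Since $n_jk\ge r_j/2$, there is a sequence $H\to\infty$ such that
$$
0<d_j\le y_j+2t_k-H,\qquad\log n_j=\tfrac12y_j(y_j+2t_k). \tag{11}
$$

**The prior.** Define a base array $(\alpha^\circ,\beta^\circ)$ that is zero outside the groups and equals $(x_j,0)$ throughout group $j$, where
$$
x_j=\operatorname{sign}(\alpha_j^*)\min(|\alpha_j^*|,|\alpha_{r_j}^*|).
$$
Independently over $j$, declare group $j$ *occupied* with odds $e^{y_j}$. In an occupied group, choose one member uniformly and change its pair to $(\alpha_j^*,\beta_j^*)$. Exchanging that member with $j$ shows that every resulting array $(\alpha,\beta)$ belongs to $\mathcal N_n$. Distinct arrays have distinct active sets, so the Bayes selector reports the active set of a posterior mode.

Let $\bar\alpha=\alpha-\alpha^\circ$ and $\bar\beta=\beta-\beta^\circ$. Let $\tilde T$ now be the population residual of $T$ on $X$, without truncation. Choose the nuisance coefficients so that
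$$
M=\alpha\tilde T+E,\qquad Y=\beta^\top M-(\bar\beta^\top\alpha^\circ)\tilde T+\epsilon.
$$
The known invertible transformation $M'=M-\alpha^\circ\tilde T$, $Y'=Y-\beta^{\circ\top}M$ gives
$$
M'=\bar\alpha\tilde T+E,\qquad Y'=\bar\beta^\top M'+\epsilon.
$$

**Likelihood ratios.** We compute these for general $\Sigma$. Suppose group $j$ is occupied at position $i$, and put $(u,w)=(\bar\alpha_i,\bar\beta_i)$. Then $nu^2/\sigma_\alpha^2+nw^2/\sigma_\beta^2=d_j^2=O(\ell)$. The log likelihood ratio of the true array against the array with group $j$ emptied is
$$
L_j=u\tilde{\mathbf T}^\top(\mathbf E\Omega)_i+\frac{u^2\Omega_{ii}}2\|\tilde{\mathbf T}\|_2^2+\frac w{\sigma^2}\boldsymbol\epsilon^\top(\mathbf E_i+u\tilde{\mathbf T})+\frac{w^2}{2\sigma^2}\|\mathbf E_i+u\tilde{\mathbf T}\|_2^2, \tag{12}
$$
where the subscript $i$ denotes a column. Define
$$
\bar d_j^{\,2}=nu^2\sigma_T^2\Omega_{ii}+nw^2\Sigma_{ii}/\sigma^2.
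$$
Then $cd_j\le\bar d_j\le\sqrt\nu\,d_j$, and $\bar d_j=d_j$ when $\Sigma$ is a multiple of the identity.

After division by $n$, each of $\|\tilde{\mathbf T}\|_2^2$, $\|\boldsymbol\epsilon\|_2^2$, $\|\mathbf E_i\|_2^2$, $\tilde{\mathbf T}^\top\boldsymbol\epsilon$ and $\tilde{\mathbf T}^\top\mathbf E_i$ is within $\tilde O_p(n^{-1/3})$ of its mean. Given the array and $(\tilde{\mathbf T},\boldsymbol\epsilon)$, the term
$$
u\tilde{\mathbf T}^\top(\mathbf E\Omega)_i+w\boldsymbol\epsilon^\top\mathbf E_i/\sigma^2
$$
is therefore centered Gaussian with variance $\bar d_j^{\,2}\{1+\tilde O_p(n^{-1/3})\}$. Let $Z_j$ be its standardized version. Since $\max_j|Z_j|=\tilde O_p(1)$, we obtain, uniformly over occupied groups,
$$
L_j=\bar d_j\{Z_j+\bar d_j/2+o_p(1)\}. \tag{13}
$$
When $\Sigma$ is a multiple of the identity, the $Z_j$ involve distinct columns of $\mathbf E$ and are conditionally independent.

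**Failure of the posterior mode.** At least $k/4$ groups are occupied whp. Indeed, along subsequences with $k\to\infty$, this holds because all the odds are at least one. Along subsequences with $k$ bounded, (11) gives $y_j\to\infty$, so all groups are occupied whp.

The minimum of $m$ independent standard normal variables is $-t_m+O_p(1)$, uniformly in $m$. Hence whp some occupied group has $Z_j\le-t_k+H/4$. For this group, (11) and (13) give, whp,
$$
L_j<\tfrac12d_jy_j\le\tfrac12y_j(y_j+2t_k-2)=\log n_j-y_j.
$$
The prior ratio of the true array to the emptied array is $e^{y_j}/n_j$. The emptied array thus has strictly larger posterior probability. The Bayes risk tends to one, and so does $\mathcal R_n$.

### C.2 Proof of part (ii)

Choose $J$ as above for the array scaled by $2\sqrt\nu$. For some $H\to\infty$,
$$
2\sqrt\nu\,d_{j\beta}(r_j)\le t_{r_j}+t_k-H\qquad(j\in J).
$$
Let $j$ be the largest label in $J$. Then $a_j\le a_{(k)}$, so $d_{j\beta}(k)=b_j\le d_{j\beta}(r_j)$. With $r=\max(r_j,k)$, it follows that
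$$
\sqrt\nu\,d_{j\beta}(r)\le t_r-H/2.
$$
Repeat the construction for the original array with this single pathway and this $r$. Then (11) holds with $k=1$, with $\bar d_j$ in place of $d_j$, and with a new $H\to\infty$. There is only one group, so independence of the $Z_j$ is not needed. The rest of the argument applies with $\bar d_j$ in place of $d_j$.

### C.3 Proof of part (iii)

Suppose that along a subsequence some active pathway has $\min(a_j,b_j)\le C$. Use a single group of size one, whose base array sets the weaker coefficient to zero and keeps the other. One of $u,w$ is then zero. By (12), the Kullback–Leibler divergence between the occupied and empty arrays is $\bar d_j^{\,2}/2\le\nu C^2/2$. The two arrays have different active sets, so the Bretagnolle–Huber inequality gives $\mathcal R_n\ge\frac14e^{-\nu C^2/2}$ along the subsequence. ∎

## D Proof of Proposition 2

For each active pathway, the minimum defining $m_j$ is attained at $r=1$ and equals $g_n$, since all other candidates are at least $\sqrt n-g_n-t_p$. Thus $\mu_n=g_n-t_2$.

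In this section, $\hat\alpha,\hat\beta$ denote the JAP estimates and $\alpha^o,\beta^o$ the OLS estimates. Put $\varrho=\sqrt{\log p/n}$, $G=\mathbf E^\top P^\perp\mathbf E/n$ and $z=\mathbf E^\top P^\perp\boldsymbol\epsilon/n$. The largest absolute row sum of $G-I$ is $O_p(p\varrho)=o_p(1)$. By (4), $\|\beta^o-\beta^*-z\|_\infty=o_p(\varrho)$.

Given $(\mathbf D,\boldsymbol\epsilon)$, the variables $\alpha_k^o$ and $z_k$, $k\ge3$, are independent centered Gaussians with variances $\{1+o_p(1)\}/n$. For each $k$, both exceed $0.6\varrho$ with conditional probability $p^{-0.36+o_p(1)}$. Hence whp there is an inactive $k$ with
$$
\min(|\alpha_k^o|,|\beta_k^o|)\ge\varrho/2.
$$
In contrast, $\alpha_2^o,\check\alpha_2,\beta_1^o,\check\beta_1$ are all $o_p(\varrho)$. Since $\check\alpha_1=O_p(1)$ and $\gamma_\beta>2\eta_\beta$, we have $w_{1\beta}=o_p(\varrho^{2\eta_\beta})$. Similarly, $w_{2\alpha}=o_p(\varrho^{2\eta_\alpha})$. Thus whp
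$$
w_{k\alpha}\ge w_{2\alpha},\qquad\min(w_{k\beta},w_{2\beta})\ge w_{1\beta}. \tag{14}
$$
None of these events involves the regularization parameters. Suppose JAP selects both 1 and 2 for some $\lambda_\alpha,\lambda_\beta$. We show that it also selects $k$.

Each $\hat\alpha_j$ is $\alpha_j^o$ soft-thresholded at a level proportional to $1/w_{j\alpha}$. Since $\hat\alpha_2\ne0$ and $|\alpha_k^o|>|\alpha_2^o|$, (14) gives $\hat\alpha_k\neq0$.

For the outcome model, put $\tau_j=\lambda_\beta/(2nw_{j\beta})$ and $f=(G-I)(\beta^o-\hat\beta)$. The Karush–Kuhn–Tucker conditions say that $\hat\beta_j$ is $\beta_j^o+f_j$ soft-thresholded at $\tau_j$. Hence
$$
|\hat\beta_j-\beta_j^o|\le|f_j|+\min(\tau_j,|\beta_j^o|).
$$
Since $\hat\beta_1\ne0$, (14) gives $\max(\tau_2,\tau_k)\le\tau_1<|\beta_1^o|+\|f\|_\infty$. Therefore
$$
\|\hat\beta-\beta^o\|_\infty\le2\|f\|_\infty+\max_{j\ne2}|\beta_j^o|=2\|f\|_\infty+O_p(\varrho).
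$$
The row sum bound on $G-I$ now gives $\|f\|_\infty=o_p(\varrho)$, uniformly over such $\lambda_\beta$. So $\tau_k=o_p(\varrho)$, whereas $|\beta_k^o+f_k|\ge\varrho/3$ whp. Thus $\hat\beta_k\ne0$, and JAP selects the inactive mediator $k$. ∎
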